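\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\umin}{u_{\min}}

\begin{document}

\title{Robust Non-linear Regression: Sharp Thresholds for the Greedy Identification of Outliers with Application to the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the identification of outliers by the Kernel Greedy Algorithm for Robust Denoising (KGARD) of Papageorgiou, Bouboulis and Theodoridis. Their guarantee excludes inlier noise. For a fixed Gaussian kernel and $N$ samples in an interval, it also needs a regularization parameter $\lambda$ of order at least $N^2$. We allow inlier noise and outliers of unlimited dynamic range, and we determine how many outliers the unchanged method selects before any inlier. For equidistant inputs and fixed $\lambda$, this number has exact order $N(\log\log N/\log N)^2$ when the locations are arbitrary. For random locations and adversarial values there is a sharp threshold at $N/\|\bm H\|_\infty$, where $\bm H$ is the hat matrix, and we prove that it has exact order $N\sqrt{\log\log N/\log N}$. Below these thresholds, the outliers need only exceed a constant multiple of the noise level, and the method returns the fit that it would compute if their locations were known. Finally, for the exponential kernel with the RKHS-norm penalty, the critical fraction is shown to be $1/2$, which no method can exceed.
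\end{abstract}

\section{Introduction}

In non-linear regression, a function $f$ is to be estimated from $N$ noisy samples. When $f$ is modeled in a Reproducing Kernel Hilbert Space (RKHS), the usual estimate is a regularized Least Squares fit, which a few gross errors are enough to ruin. The KGARD method of Papageorgiou, Bouboulis and Theodoridis \cite{kgard} deals with such errors greedily: it fits the data, marks the sample with the largest residual as an outlier, and fits again.

The main theorem of \cite{kgard} gives a condition under which all outliers are marked before any inlier. It has three limitations. No inlier noise is allowed. The condition deteriorates as the largest outlier grows. Most importantly, with $s$ outliers it forces the spectral norm of the hat matrix below $1/(2\sqrt s)$, so it only applies when the regularization destroys most of the signal. The authors observed success far outside their condition and expected that it could be relaxed considerably.

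This paper determines how far it can be relaxed. Our main result, Theorem \ref{thm:gauss}, concerns the Gaussian kernel on equidistant points, which is the setting of the identification experiment in \cite{kgard}. It covers every $\lambda=o(N^2)$ that is bounded away from zero, a range in which the earlier condition fails even for one outlier. With $Z=N/\sqrt\lambda$ and $m=\log Z/\log\log Z$, the number of outliers that the method can identify first is
\[
\Theta\Big(\frac{N}{m^2}\Big)\ \text{at arbitrary locations},\qquad
(1+o(1))\frac{N}{\|\bm H\|_\infty}=\Theta\Big(\frac{N}{\sqrt m}\Big)\ \text{at random locations}.
\]
The argument has three parts: a) a deterministic criterion, adapted from the theory of Orthogonal Matching Pursuit (OMP), which contains the theorem of \cite{kgard}, b) a two-sided evaluation of this criterion for random locations, valid for any kernel of small leverage, and c) matching upper and lower bounds on $\|\bm H\|_\infty$ for the Gaussian kernel. The main contributions are b), c) and the resulting thresholds.

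Section \ref{sec:prelim} collects the tools, and Section \ref{sec:form} states the problem and reviews earlier results. Section \ref{sec:alg} describes the algorithm. The general analysis is given in Section \ref{sec:theory} and applied to specific kernels in Section \ref{sec:app}. Section \ref{sec:concl} concludes. All proofs are in the appendices.

\textbf{Notation}: Sets are calligraphic, and vectors and matrices are bold. A set used as a subscript restricts the indices, except that $\bm 1_{\cS}$ is the indicator vector of $\cS$. The vector $\bm e_j$ is the $j$-th column of the identity $\bm I$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\preceq$ is the semi-definite order. For a function $q$, we write $\bm q$ for its vector of samples and $\|q\|_{\sup}$ for its maximum modulus on the input domain. The positive constants $c,C$ may change from line to line. ``With high probability'' means with probability tending to one as $N\to\infty$.

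\section{Preliminaries}\label{sec:prelim}

Let $\cH$ be the RKHS of a kernel $\kappa$ whose Gram matrix $\bm K$ at the inputs is invertible. The vector $\bm{Kz}$ consists of the samples of a function of squared norm $\bm z^T\bm{Kz}$, and no function with these samples has smaller norm. Hence, for $f\in\cH$,
\begin{equation}\label{eq:rkhs}
\bm f^T\bm K^{-1}\bm f\le\|f\|_{\cH}^2,\qquad\text{equivalently}\qquad \bm f\bm f^T\preceq\|f\|_{\cH}^2\bm K .
\end{equation}
The Gaussian kernel $e^{-(x-x')^2/\sigma^2}$ on $[-1,1]$ equals $w(x)w(x')e^{4axx'}$, where $a=1/(2\sigma^2)$ and $w(x)=e^{-2ax^2}$. Its RKHS consists of the functions \cite{shs}
\begin{equation}\label{eq:fock}
f(x)=w(x)\sum_{k\ge0}b_kx^k\qquad\text{with}\qquad\|f\|_{\cH}^2=\sum_{k\ge0}\frac{k!\,b_k^2}{(4a)^k}<\infty .
\end{equation}

We also use Bernstein's inequality \cite{troppB}. If $\bm Y_i$ are independent, centered, symmetric $D\times D$ matrices with $\|\bm Y_i\|_2\le b$ and $\|\sum_i\mathbb E\bm Y_i^2\|_2\le v$, then
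\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\sum_i\bm Y_i\Big\|_2\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\end{equation}

\section{Problem Formulation and Related Works}\label{sec:form}

\subsection{Regression with Outliers and Inlier Noise}

The observations are
\[
\bm y=\bm f+\bm u+\bm\eta\in\mathbb R^N .
\]
The outlier vector $\bm u$ has support $\cT$ of size $s$, and $\umin=\min_{i\in\cT}|u_i|$. As in \cite{kgard}, we write $\bm f=\bm{X\theta}$, where $\bm X=[\bm K\ \bm 1]$.

Two models for the locations are considered. Either $\cT$ is arbitrary, or it is \emph{random with density $\rho$}, meaning that each index belongs to it independently with probability $\rho$. In both models, the values of the outliers may depend on $\cT$, $\bm f$ and $\bm\eta$. The inlier noise is arbitrary in Theorem \ref{thm:det}. We call it \emph{$\nu$-sub-Gaussian} if its entries are independent of each other and of $\cT$, and $\mathbb Ee^{t\eta_i}\le e^{\nu^2t^2/2}$ for all real $t$.

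\subsection{Related Works}

\noindent\textbf{Guarantees for KGARD and its linear counterpart}\\
Let $\sigma_M$ be the largest singular value of $\bm X$. After rearrangement, Theorem 1 of \cite{kgard} states that the outliers are identified first if $\bm\eta=\bm0$ and
\begin{equation}\label{eq:old}
\frac{2\sigma_M^2}{\sigma_M^2+\lambda}\|\bm u\|_2+\sqrt{2\lambda}\,\|\bm\theta\|_2<\umin .
\end{equation}
Since $\|\bm u\|_2\ge\sqrt s\,\umin$, this needs $\lambda>(2\sqrt s-1)\sigma_M^2$. For a fixed Gaussian kernel on a bounded domain, $\sigma_M\ge\bm1^T\bm K\bm1/N\ge cN$. For the linear method GARD, inlier noise is treated in \cite{gard,kk}. Those conditions again involve $\|\bm u\|_2/\umin$, and they compare $\umin$ with $\|\bm\eta\|_2$. Relevance pursuit \cite{ament} is a related greedy method for Gaussian processes. Its guarantee is an approximation ratio for the likelihood, under diagonal dominance of the covariance.

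\medskip\noindent\textbf{Support recovery by OMP}\\
Tropp's exact recovery condition \cite{tropp} characterizes the supports on which noiseless OMP succeeds for all coefficients, and Cai and Wang \cite{cw} extended the analysis to noisy data. Parts (a)--(c) of Theorem \ref{thm:det} adapt their arguments. The condition itself does not say how many outliers are admissible. That question is usually answered through coherence \cite{tropp,cw} or restricted isometry \cite{wen}, which treat all supports of a given size alike. Sufficient conditions for random supports are given in \cite{cc} under a strong coherence hypothesis, and in \cite{schnass,rs} in terms of the decay of the coefficients. Here, the threshold for random supports is located from both sides, with no assumption on signs or decay.

\medskip\noindent\textbf{Robust polynomial regression and Gaussian kernel approximation}\\
The model of random locations and adversarial values is that of Arora and Khot \cite{ak}. Kane, Karmalkar and Price \cite{kkp} estimate polynomials in this model for every $\rho<1/2$, using medians and linear programs. Karvonen and Suzuki \cite{ks} analyze approximation in the Gaussian RKHS through weighted polynomials, and Lemma \ref{lem:cheb} below is an estimate of the same kind.

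\section{KGARD as a Deletion Scheme}\label{sec:alg}

Given a set $\cS$ of marked samples, KGARD minimizes $\|\bm y-\bm{K\alpha}-\alpha_0\bm1-\bm u'\|_2^2$ plus a penalty, over $\bm\alpha$, $\alpha_0$ and all $\bm u'$ supported on $\cS$. Minimizing over $\bm u'$ deletes the marked samples. Minimizing the penalty over the representations of $\bm g=\bm{K\alpha}+\alpha_0\bm1$ turns it into a quadratic form $\bm g^T\Om\bm g$. The two penalties of \cite{kgard} give
\begin{align}
\lambda(\|\bm\alpha\|_2^2+\alpha_0^2)&:\quad\Om=\lambda(\bm{XX}^T)^{-1},\label{eq:pen1}\\
\lambda\bm\alpha^T\bm{K\alpha}&:\quad\Om=\lambda\Big(\bm K^{-1}-\frac{\bm K^{-1}\bm1\bm1^T\bm K^{-1}}{\bm1^T\bm K^{-1}\bm1}\Big).\label{eq:pen2}
\end{align}
Condition \eqref{eq:old} refers to the first. The quantity $\bm f^T\Om\bm f$ is at most $\lambda\|\bm\theta\|_2^2$ for \eqref{eq:pen1}, and at most $\lambda\|f\|_{\cH}^2$ for \eqref{eq:pen2}.

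In general, let $\Om\succeq\bm0$ have a null space consisting of constant vectors only. Put $\bm D_{\cS}=\operatorname{diag}(\bm1-\bm1_{\cS})$, so that $\bm D_{\cS}+\Om$ is positive definite whenever $|\cS|<N$. Starting from $\cS_0=\emptyset$, the method computes
\[
\bm g_{(k)}=(\bm D_{\cS_k}+\Om)^{-1}\bm D_{\cS_k}\bm y,\qquad
\bm r_{(k)}=\bm D_{\cS_k}(\bm y-\bm g_{(k)}),
\]
and forms $\cS_{k+1}$ by adding an unmarked index that maximizes $|r_{(k),j}|$. The outliers are \emph{identified first} if $\cS_s=\cT$, however ties are broken. For termination we use the rule $\|\bm r_{(k)}\|_\infty\le\epsilon$, which \cite{kgard} employs for images. The order of selection does not depend on this rule.

The hat matrix and its largest leverage are
\[
\bm H=(\bm I+\Om)^{-1},\qquad h=\max_jH_{jj}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lev}
H_{jj}=\max_{\bm g\ne\bm0}\frac{g_j^2}{\|\bm g\|_2^2+\bm g^T\Om\bm g}.
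\end{equation}

\section{Theoretical Analysis - Conditions for Identification}\label{sec:theory}

We compare every iterate with the \emph{oracle fit} $\hat{\bm f}$, which is computed from the inliers alone and does not depend on the values of the outliers. Define
\[
\bm A=(\bm D_{\cT}+\Om)^{-1},\qquad\hat{\bm f}=\bm A\bm D_{\cT}\bm y,\qquad\bm d=\bm y-\hat{\bm f},
\]
\[
\Lambda_j=\sum_{i\in\cT}|A_{ji}|,\qquad\Lambda=\max_{j\notin\cT}\Lambda_j,\qquad\beta=\|\bm A_{\cT,\cT}\|_2 .
\]
KGARD is OMP for a dictionary with Gram matrix $\bm I-\bm H$, and $\Lambda$ is the constant in Tropp's condition for that dictionary. For $0<\gamma<1$, we call $\cT$ \emph{$\gamma$-safe} if $\Lambda_j\le\gamma$ for all $j=1,\dots,N$. We call it \emph{unsafe} if $\Lambda>1$. The first theorem explains these names.

\begin{theorem}\label{thm:det}
Let $1\le s<N$.
\begin{enumerate}
\item[(a)] KGARD identifies the outliers first if
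\begin{equation}\label{eq:new}
(1-\Lambda)\min_{i\in\cT}|d_i|>(1+\beta)\max_{j\notin\cT}|d_j| .
\end{equation}
\item[(b)] Suppose that $\cT$ is $\gamma$-safe and that
\[
\epsilon\ge\|\bm\eta\|_\infty+\|\hat{\bm f}-\bm f\|_\infty,\qquad\umin>\frac{2\epsilon}{1-\gamma}.
\]
Then KGARD stops after exactly $s$ steps, with $\cS_s=\cT$, and returns $\hat{\bm f}$.
\item[(c)] Suppose that $\cT$ is unsafe. Then, for all $\bm f$ and $\bm\eta$, there are outlier vectors with support $\cT$ and arbitrarily large $\umin$ for which the first selected sample is an inlier.
\item[(d)] For the penalty \eqref{eq:pen1}, any invertible $\bm K$ and $\bm\eta=\bm0$, condition \eqref{eq:old} implies \eqref{eq:new}.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. It remains to decide which sets are safe. For random locations, the next theorem replaces the numbers $\Lambda_j$ by deterministic ones.

\begin{theorem}\label{thm:loc}
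\begin{enumerate}
\item[(a)] For every $\cT$ with $sh<1$, we have $\bm A\preceq\bm H/(1-sh)$ and $\max_j\Lambda_j\le sh/(1-sh)$.
\item[(b)] Let $\cT$ be random with density $\rho<1$.\footnote{If $\cT$ is empty, it is safe and Theorem \ref{thm:det}(b) is immediate. The event $s=N$ has probability $\rho^N$, which is negligible in all applications below.} Put
\[
\bm B=\big((1-\rho)\bm I+\Om\big)^{-1},\qquad\Phi_j=\rho\sum_{i=1}^N|B_{ji}|,\qquad\Delta=\sqrt{\frac{5h\log N}{1-\rho}} .
\]
If $\Delta\le1/2$, then with probability at least $1-4/N$ we have $\bm A\preceq2\bm H/(1-\rho)$ and
\begin{equation}\label{eq:conc}
\max_j|\Lambda_j-\Phi_j|\le\Delta\Big(1+\frac{2\sqrt{Nh}}{1-\rho}\Big).
\end{equation}
\item[(c)] Let the noise be $\nu$-sub-Gaussian. Given a set $\cT$ with $\bm A\preceq4\bm H$, with probability at least $1-2/N$,
\[
\|\hat{\bm f}-\bm f\|_\infty\le2\sqrt h\,\Big(\sqrt{\bm f^T\Om\bm f}+2\nu\sqrt{\log N}\Big).
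\]
\end{enumerate}
\end{theorem}

Appendix B contains the proof.

\begin{remark}\label{rem:small}
The right side of \eqref{eq:conc} tends to zero if $\rho$ stays away from $1$ and $h\sqrt{N\log N}\to0$. No other property of the kernel or of the inputs is used.
\end{remark}

\section{Application to the Gaussian and Exponential Kernels}\label{sec:app}

Unless stated otherwise, the inputs are $x_i=-1+2(i-1)/(N-1)$ for $i=1,\dots,N$. Any other interval reduces to this one by rescaling $\sigma$.

\subsection{Sharp Thresholds for the Gaussian Kernel}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:gauss}
Fix $\sigma,\lambda_0>0$. Consider KGARD with the Gaussian kernel, the penalty \eqref{eq:pen1} and $\lambda_0\le\lambda=o(N^2)$. Put
\[
Z=\frac{N}{\sqrt\lambda},\qquad m=\frac{\log Z}{\log\log Z},\qquad\rho_*=\frac1{\|\bm H\|_\infty}.
\]
There are constants $c,C$, depending only on $\sigma$ and $\lambda_0$, such that the following hold for large $N$.
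\begin{enumerate}
\item[(a)] We have $h\le Cm^2/N$ and $c/\sqrt m\le\rho_*\le C/\sqrt m$.
\item[(b)] Every set of size at most $cN/m^2$ is $\frac12$-safe. Some set of size at most $CN/m^2$ is unsafe.
\item[(c)] Let $\cT$ be random with density $\rho\le1/2$. If $\limsup\rho/\rho_*<\gamma<1$, then $\cT$ is $\gamma$-safe with high probability. If $\liminf\rho/\rho_*>1$, then $\cT$ is unsafe with high probability.
\item[(d)] In the safe cases of (b) and (c), with $\nu$-sub-Gaussian noise, we have with high probability
\[
\|\hat{\bm f}-\bm f\|_\infty\le E_N:=\frac{Cm}{\sqrt N}\Big(\sqrt\lambda\,\|\bm\theta\|_2+\nu\sqrt{\log N}\Big).
\]
In that case, if $\epsilon\ge\|\bm\eta\|_\infty+E_N$, KGARD marks exactly the outliers and returns $\hat{\bm f}$, simultaneously for all $\bm u$ with support $\cT$ and $\umin>2\epsilon/(1-\gamma)$. Here $\gamma=1/2$ in case (b).
\end{enumerate}
\end{theorem}

Appendix C contains the proof.

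\begin{remark}
Condition \eqref{eq:old} needs $\lambda\ge cN^2$, so it holds nowhere in the range of Theorem \ref{thm:gauss}. Moreover, by part (b), no condition that covers all supports up to a given size can certify more than $CN/m^2$ outliers. This includes the coherence and restricted isometry conditions of \cite{tropp,cw,wen}. Part (c) exceeds that limit by a factor of order $m^{3/2}$, and its threshold cannot be raised by any constant factor.
\end{remark}

\begin{remark}
Let $\lambda$ and $\|\bm\theta\|_2$ be bounded, and let the noise be independent and centered with $|\eta_i|\le\nu$. Then $E_N\to0$. If $\rho=o(\rho_*)$, any fixed $\umin>2\nu$ therefore suffices, with $\epsilon$ slightly above $\nu$. The factor $2$ is needed even when $\bm f$ is known, since an outlier $2\nu$ with noise $-\nu$ gives the same observation as an inlier with noise $\nu$.
\end{remark}

\subsection{Inputs in Several Dimensions}

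In higher dimensions, which include the case of images, the number of identifiable outliers is still within a polylogarithmic factor of $N$.

\begin{proposition}\label{prop:dim}
Fix $M$, $\sigma$ and $\lambda_0$. Consider the Gaussian kernel on the product grid of $N=N_1^M$ equidistant points in $[-1,1]^M$, with the penalty \eqref{eq:pen1} and $\lambda\ge\lambda_0$. Put $\ell=\log N/\log\log N$. For large $N$, we have $h\le C\ell^{2M}/N$, and every set of size at most $cN/\ell^{2M}$ is $\frac12$-safe. A random set of density $\rho\le c/\ell^M$ is $\frac12$-safe with high probability.
\end{proposition}

\subsection{Penalties that Attain the Fraction One Half}

Theorem \ref{thm:gauss} shows that, for the Gaussian kernel, the critical fraction tends to zero, although very slowly. The cause is the oscillation of the rows of $\bm H$. When these rows are non-negative, the loss disappears.

\begin{theorem}\label{thm:half}
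Suppose that $\Om\bm1=\bm0$, that the off-diagonal entries of $\Om$ are non-positive, and that $h\sqrt{N\log N}\to0$. Let $\cT$ be random with fixed density $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\rho<1/2$ and $\rho/(1-\rho)<\gamma<1$, then $\cT$ is $\gamma$-safe with high probability. If $\rho>1/2$, then it is unsafe with high probability.
\item[(b)] The hypotheses hold for the kernel $e^{-|x-x'|/\sigma}$ with the penalty \eqref{eq:pen2}, provided that $\lambda/\log N\to\infty$ and $\lambda/N\to0$. In this case, for $\rho<1/2$, fixed $f\in\cH$ and $\nu$-sub-Gaussian noise with fixed $\nu$, we have $\|\hat{\bm f}-\bm f\|_\infty\to0$ in probability.
\end{enumerate}
\end{theorem}

Appendix D contains the proofs of the last two results.

\begin{remark}
As is well known \cite{ak}, no method succeeds for $\rho\ge1/2$. Let the $y_i$ independently take the values $0,t,2t$ with probabilities $1-\rho,1-\rho,2\rho-1$. Both $\bm f=\bm0$ and $\bm f=t\bm1$ explain these data with outliers of density $\rho$, and the two outlier sets differ.
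\end{remark}

\section{Conclusions}\label{sec:concl}

The identification guarantee for KGARD has been extended to noisy data, to outliers of any dynamic range and to moderate regularization. For the Gaussian kernel on an interval, the admissible number of outliers has been found up to a constant for arbitrary locations, and up to a factor $1+o(1)$ for random ones. With the exponential kernel and the RKHS-norm penalty, the method attains the optimal fraction $1/2$. The Gaussian results are asymptotic, and their dependence on $\sigma$ has not been optimized. The failure statements concern worst-case values, so more outliers may be tolerated when their signs are random. In several dimensions, only sufficient conditions have been proved for the Gaussian kernel.

\appendix
\section*{Appendix A. Proof of Theorem \ref{thm:det}}

Suppose that $\cS_k\subseteq\cT$ and that $\cU=\cT\setminus\cS_k$ is non-empty. Write $\bm g=\bm g_{(k)}$ and $\bm r=\bm r_{(k)}$. The normal equations are
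\[
\Om\bm g=\bm r=\bm D_{\cT}(\bm y-\bm g)+\sum_{i\in\cU}r_i\bm e_i .
\]
Hence $\bm g=\hat{\bm f}+\sum_{i\in\cU}r_i\bm A\bm e_i$, and for any data vector $\bm y$,
\begin{equation}\label{eq:id}
r_j=d_j-\sum_{i\in\cU}A_{ji}r_i\qquad(j\notin\cS_k).
\end{equation}

\noindent\textbf{Part (a).} Restricted to $\cU$, identity \eqref{eq:id} reads $(\bm I+\bm A_{\cU,\cU})\bm r_{\cU}=\bm d_{\cU}$. Therefore
\begin{equation}\label{eq:low}
\|\bm r_{\cU}\|_\infty\ge\frac{\|\bm r_{\cU}\|_2}{\sqrt{|\cU|}}\ge\frac{\|\bm d_{\cU}\|_2}{(1+\beta)\sqrt{|\cU|}}\ge\frac{\min_{i\in\cT}|d_i|}{1+\beta}.
\end{equation}
Condition \eqref{eq:new} forces $\Lambda<1$ and gives $|d_j|<(1-\Lambda)\|\bm r_{\cU}\|_\infty$ for $j\notin\cT$. By \eqref{eq:id}, we get $|r_j|\le|d_j|+\Lambda\|\bm r_{\cU}\|_\infty<\|\bm r_{\cU}\|_\infty$. The next index lies in $\cU$, and the claim follows by induction.

\medskip\noindent\textbf{Part (b).} We have $\|\bm d-\bm u\|_\infty\le\epsilon$. Thus $|d_j|\le\epsilon$ off $\cT$, and $|d_i|>\epsilon(1+\gamma)/(1-\gamma)$ on $\cT$. By symmetry, $\beta\le\|\bm A_{\cT,\cT}\|_\infty\le\gamma$, so \eqref{eq:new} holds. By \eqref{eq:low}, $\|\bm r_{(k)}\|_\infty>\epsilon$ for $k<s$. Finally, $\bm r_{(s)}=\bm D_{\cT}\bm d$ has all entries at most $\epsilon$ in modulus.

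\medskip\noindent\textbf{Part (c).} Choose $j\notin\cT$ and signs $z_i=\pm1$ with $\sum_{i\in\cT}A_{ji}z_i>1$. Let $\bm u^0$ vanish off $\cT$, with $\bm u^0_{\cT}=(\bm I+\bm A_{\cT,\cT})\bm z$. For the data $\bm y=\bm u^0$ we have $\bm d=\bm u^0$. By \eqref{eq:id}, the initial residual satisfies $\bm r_{\cT}=\bm z$ and $|r_j|>1=\|\bm r_{\cT}\|_\infty$. The inequality $|r_j|>\|\bm r_{\cT}\|_\infty$ survives a small perturbation that makes all entries of $\bm u^0_{\cT}$ non-zero. The data $\bm f+t\bm u^0+\bm\eta$ have initial residual $t\bm r+O(1)$ as $t\to\infty$, which proves the claim.

\medskip\noindent\textbf{Part (d).} Put $t=\sigma_M^2/\lambda$. Condition \eqref{eq:old} gives
\[
0\le\sqrt{2\lambda}\,\|\bm\theta\|_2<\umin\Big(1-\frac{2t\sqrt s}{1+t}\Big)\le\umin\frac{1-t\sqrt s}{1+t},
\]
and in particular $t\sqrt s<1$. Since $\bm A\preceq\Om^{-1}\preceq t\bm I$, we have $\beta\le t$ and $\Lambda\le t\sqrt s$. Hence $\omega=(1-\Lambda)/(1+\beta)$ lies in $(0,1]$, and $\sqrt{2\lambda}\|\bm\theta\|_2<\omega\umin$.

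Next, $\bm d=\bm u+\bm b$ with $\bm b=\bm A\Om\bm f$, and
\[
\|\bm b\|_2^2\le t\,\bm f^T\Om\bm A\Om\bm f\le t\,\bm f^T\Om\bm f\le\lambda\|\bm\theta\|_2^2 .
\]
For $i\in\cT$ and $j\notin\cT$, it follows that
\[
\omega|d_i|-|d_j|\ge\omega\umin-|b_i|-|b_j|\ge\omega\umin-\sqrt2\,\|\bm b\|_2>0 .
\]
This is \eqref{eq:new}.\qed

\section*{Appendix B. Proof of Theorem \ref{thm:loc}}

\noindent\textbf{Part (a).} By \eqref{eq:lev}, $\bm e_i\bm e_i^T\preceq h\bm H^{-1}$. Thus $\bm A^{-1}=\bm H^{-1}-\sum_{i\in\cT}\bm e_i\bm e_i^T\succeq(1-sh)\bm H^{-1}$. It follows that $|A_{ji}|\le\sqrt{A_{jj}A_{ii}}\le h/(1-sh)$, and we sum over $i\in\cT$.

\medskip\noindent\textbf{Part (b).} Let $\xi_i$ be the indicator of $i\in\cT$, and put $h'=h/(1-\rho)$. Since $\bm B\preceq\bm H/(1-\rho)$, we have $|B_{ji}|\le h'$ and $\|\bm B\|_2\le1/(1-\rho)$. Define
\[
\bm F=\sum_i(\xi_i-\rho)\,\bm B^{1/2}\bm e_i\bm e_i^T\bm B^{1/2},\qquad\text{so that}\qquad\bm D_{\cT}+\Om=\bm B^{-1/2}(\bm I-\bm F)\bm B^{-1/2}.
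\]
Each summand has norm at most $h'$, and the sum of their second moments is at most $\rho(1-\rho)h'\bm B\preceq h'\bm I$. Likewise, for each $j$, the scalar sum $\sum_i(\xi_i-\rho)|B_{ji}|$ has terms bounded by $h'$ and variance $\rho(1-\rho)(\bm B^2)_{jj}\le h'$.

Apply \eqref{eq:bern} with $b=v=h'$ and $t=\Delta\le1/2$. The exponential is at most $N^{-15/7}\le N^{-2}$. Hence, with probability at least $1-4/N$,
\[
\|\bm F\|_2\le\Delta\qquad\text{and}\qquad\Big|\sum_{i\in\cT}|B_{ji}|-\Phi_j\Big|\le\Delta\quad\text{for all }j .
\]
On this event, $\bm A\preceq2\bm B$ and $\bm A-\bm B=\bm B^{1/2}\bm F(\bm I-\bm F)^{-1}\bm B^{1/2}$. Consequently,
\[
\sum_i|A_{ji}-B_{ji}|\le\sqrt N\,\|(\bm A-\bm B)\bm e_j\|_2\le\sqrt N\,\frac{2\Delta\sqrt{h'}}{\sqrt{1-\rho}}=\frac{2\Delta\sqrt{Nh}}{1-\rho}.
\]
The last two displays give \eqref{eq:conc}.

\medskip\noindent\textbf{Part (c).} We have $\hat{\bm f}-\bm f=\bm A\bm D_{\cT}\bm\eta-\bm A\Om\bm f$ and $\bm A\bm D_{\cT}\bm A+\bm A\Om\bm A=\bm A$. By the Cauchy--Schwarz inequality, $|(\bm A\Om\bm f)_j|^2\le A_{jj}\bm f^T\Om\bm f$. The variable $(\bm A\bm D_{\cT}\bm\eta)_j$ is sub-Gaussian with parameter $\nu\sqrt{A_{jj}}$, so its modulus exceeds $2\nu\sqrt{A_{jj}\log N}$ with probability at most $2N^{-2}$. A union bound and $A_{jj}\le4h$ complete the proof.\qed

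\section*{Appendix C. Proof of Theorem \ref{thm:gauss}}

We show that $\bm H$ acts as a weighted polynomial projection, apart from a bounded number of degrees, and then compare it with the Legendre projection.

Let $a$ and $w$ be as in \eqref{eq:fock}, and put $\mu_k=a^k/k!$ and $\cV_k=\{wp:\deg p\le k\}$. Let $n$ be the largest integer with $\mu_n\ge1/Z$, and let $n_\pm=n\pm14$. Stirling's formula gives $n\log n\sim\log Z$. Thus $n\sim m\to\infty$ and $n=O(\log N)$. Since $\mu_{k+1}/\mu_k=a/(k+1)$,
\begin{equation}\label{eq:gap}
Z\mu_{n_-}\ge cn^{14},\qquad Z\mu_{n_++1}\le Cn^{-14}.
\end{equation}
We write $\|\bm v\|_N=\|\bm v\|_2/\sqrt N$ and take $N$ large throughout.

\subsection*{C.1 Classical estimates}

Let $P_l$ be the Legendre polynomials. Put $L_l=\sqrt{2l+1}\,P_l$, which are orthonormal for $dx/2$, and $\Pi_k(x,x')=\sum_{l\le k}L_l(x)L_l(x')$. On $[-1,1]$ we have $|P_l|\le P_l(1)=1$, so $|\Pi_k|\le(k+1)^2$. For $k,l\ge1$,
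\begin{gather}
(1-x^2)^{1/4}|P_l(x)|\le Cl^{-1/2},\qquad|P_{l+2}(x)-P_l(x)|\le Cl^{-1/2},\label{eq:st}\\
|x-x'|\,|\Pi_k(x,x')|\le|L_{k+1}(x)L_k(x')|+|L_k(x)L_{k+1}(x')|,\label{eq:cd}\\
\int_{-1}^1|\Pi_k(x,x')|\,dx'\le\int_{-1}^1|\Pi_k(1,x')|\,dx'\le C\sqrt k .\label{eq:gr}
\end{gather}
The bounds \eqref{eq:st} are those of Bernstein and Stieltjes \cite[Ch.~VII]{szego}, and \eqref{eq:cd} follows from the Christoffel--Darboux formula. In \eqref{eq:gr}, the first inequality follows from the addition formula, and the second is Gronwall's bound on the Lebesgue constants of Legendre series \cite{gronwall,qw}. We also use Markov's inequality, $\|p'\|_{\sup}\le k^2\|p\|_{\sup}$ for $\deg p\le k$.

The point $x_i$ lies in the $i$-th of $N$ equal subintervals of $[-1,1]$. Hence, for a Lipschitz function $\phi$,
\begin{equation}\label{eq:quad}
\Big|\frac1N\sum_i\phi(x_i)-\frac12\int_{-1}^1\phi\Big|\le\frac{2\operatorname{Lip}(\phi)}N .
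\end{equation}
In Section C.3, Markov's inequality bounds each relevant Lipschitz constant by a fixed power of $n$. The quadrature error is then smaller than any fixed negative power of $n$.

If $q\in\cV_k$ and $\|q\|_{\sup}=1$, the Cauchy--Schwarz inequality and $\Pi_k(x,x)\le(k+1)^2$ give $\int q^2\ge c(k+1)^{-2}$. Applying \eqref{eq:quad} to $q^2$, whose Lipschitz constant is at most $C(k+1)^2$, we obtain
\begin{equation}\label{eq:nik}
\|q\|_{\sup}\le Ck\|\bm q\|_N\qquad\big(q\in\cV_k,\ 1\le k=O(\log N)\big).
\end{equation}
The same holds for polynomials without the weight $w$.

\subsection*{C.2 The hat matrix and weighted polynomials}

\begin{lemma}\label{lem:cheb}
Every $q\in\cV_k$ satisfies $\|q\|_{\cH}\le C\mu_k^{-1/2}\|q\|_{\sup}$. Every $f\in\cH$ is within $C\mu_{k+1}^{1/2}\|f\|_{\cH}$ of $\cV_k$ in the norm $\|\cdot\|_{\sup}$.
\end{lemma}

\begin{proof}
The coefficient of $x^{l-2i}$ in the Chebyshev polynomial $T_l$ has modulus at most $\binom{l-i}{i}2^{l-2i}$. By \eqref{eq:fock} and $(l-i)!^2\le l!\,(l-2i)!$,
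\[
\|wT_l\|_{\cH}^2\le\sum_{i\le l/2}\frac{(l-i)!^2}{i!^2(l-2i)!}\,a^{2i-l}\le\frac1{\mu_l}\sum_{i\ge0}\frac{a^{2i}}{i!^2}\le\frac{e^{2a}}{\mu_l}.
\]
The Chebyshev coefficients of $q/w$ are at most $C\|q\|_{\sup}$ in modulus, and $\sum_{l\le k}\mu_l^{-1/2}\le C\mu_k^{-1/2}$. This proves the first claim.

For $f$ as in \eqref{eq:fock} and $l\ge1$, the coefficient of $T_l$ in $f/w$ is $\sum_{i\ge0}b_{l+2i}2^{1-l-2i}\binom{l+2i}{i}$. By the Cauchy--Schwarz inequality, its square is at most
\[
4\|f\|_{\cH}^2\sum_{i\ge0}\frac{a^{l+2i}(l+2i)!}{i!^2(l+i)!^2}\le4\|f\|_{\cH}^2\,\mu_l\sum_{i\ge0}\frac{(2a)^{2i}}{i!^2}\le4e^{4a}\mu_l\|f\|_{\cH}^2 .
\]
Here we used $l!\,(l+2i)!/(l+i)!^2=\prod_{j=1}^i\frac{l+i+j}{l+j}\le\binom{2i}{i}\le4^i$. Truncating the Chebyshev series and using $\sum_{l>k}\mu_l^{1/2}\le C\mu_{k+1}^{1/2}$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:win}
\begin{enumerate}
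\item[(i)] For every $\bm v$, there is $q\in\cV_{n_+}$ with $\|\bm H^{1/2}\bm v-\bm q\|_\infty\le n^{-6}\|\bm v\|_N$ and $\|q\|_{\sup}\le Cn\|\bm v\|_N$. The same holds with $\bm H$ in place of $\bm H^{1/2}$.
\item[(ii)] We have $h\le Cn^2/N$. For every $j$, there is $q_j\in\cV_{n_+}$ with $\|N\bm H\bm e_j-\bm q_j\|_\infty\le Cn^{-5}$ and $\|q_j\|_{\sup}\le Cn^2$.
\item[(iii)] Every $q\in\cV_{n_-}$ satisfies $\|\bm q-\bm{Hq}\|_N\le n^{-6}\|q\|_{\sup}$ and $\|\bm q-\bm{Hq}\|_\infty\le Cn^{-5}\|q\|_{\sup}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bm H=\bm I-\lambda(\bm G+\lambda\bm I)^{-1}$ with $\bm G=\bm K^2+\bm1\bm1^T$. This expression is increasing in $\bm G$ for the order $\preceq$.

(i) To control the bias term, let $\phi(x)=w(x)\sum_{i\le3n}(2ax^2)^i/i!$. Then
\[
\|\phi\|_{\cH}^2=\sum_{i\le3n}\binom{2i}{i}4^{-i}\le3n+1,\qquad\|1-\phi\|_{\sup}\le\frac{(2a)^{3n+1}}{(3n+1)!}=Z^{-3+o(1)}\le Z^{-2}.
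\]
By \eqref{eq:rkhs},
\[
\bm1\bm1^T\preceq2\bm\phi\bm\phi^T+2(\bm1-\bm\phi)(\bm1-\bm\phi)^T\preceq Cn\bm K+2NZ^{-4}\bm I .
\]
Insert this bound in $\bm G$. To each eigenvalue $t$ of $\bm K$, apply the inequality
\[
\frac{t^2+b}{t^2+b+\lambda}\le\frac t{\sqrt\lambda}+\frac b\lambda,\qquad b=Cnt+2NZ^{-4}.
\]
Since $\lambda\ge\lambda_0$ and $N=Z\sqrt\lambda$, the result is
\[
N\bm H\preceq\bm W:=\tau\bm K+2Z^{-2}\bm I,\qquad\tau=CnZ .
\]
Let $\|\bm v\|_N=1$, $\bm g=\bm H^{1/2}\bm v$ and $\bm z=\bm W^{-1}\bm g$. Then $\bm z^T\bm{Wz}\le\bm g^T\bm H^{-1}\bm g/N=1$. In the decomposition $\bm g=\tau\bm{Kz}+2Z^{-2}\bm z$, the first term consists of the samples of a function of $\cH$-norm at most $\sqrt\tau$. The second has Euclidean norm at most $\sqrt2/Z$. By Lemma \ref{lem:cheb} and \eqref{eq:gap}, some $q\in\cV_{n_+}$ satisfies
\[
\|\bm g-\bm q\|_\infty\le C\sqrt{nZ\mu_{n_++1}}+\sqrt2/Z\le Cn^{-13/2}\le n^{-6}.
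\]
As $\|\bm H\|_2\le1$, we have $\|\bm q\|_N\le2$, and \eqref{eq:nik} bounds $\|q\|_{\sup}$. For $\bm H$, apply this statement to $\bm H^{1/2}\bm v$.

(ii) By (i), $\|\bm H^{1/2}\bm v\|_\infty\le Cn\|\bm v\|_N$. Take $\bm v=N\bm H^{1/2}\bm e_j$, for which $\|\bm v\|_N=\sqrt{NH_{jj}}$. This gives $NH_{jj}\le Cn\sqrt{NH_{jj}}$, which is the bound on $h$. Applying (i) to the same $\bm v$ gives $q_j$.

(iii) Let $\|q\|_{\sup}=1$. We have
\[
(\bm I-\bm H)^2\preceq\bm I-\bm H\preceq\lambda(\bm K^2+\lambda\bm I)^{-1}\preceq\sqrt\lambda\,\bm K^{-1}.
\]
By \eqref{eq:rkhs}, Lemma \ref{lem:cheb} and \eqref{eq:gap}, $\|\bm q-\bm{Hq}\|_N^2\le\|q\|_{\cH}^2/Z\le Cn^{-14}$. By (i), $\bm{Hq}$ is entrywise within $n^{-6}$ of the samples of some $\tilde q\in\cV_{n_+}$. Thus $\|\bm q-\tilde{\bm q}\|_N\le2n^{-6}$, and \eqref{eq:nik} gives the second bound.
\end{proof}

\subsection*{C.3 Proof of part (a)}

The bound on $h$ is in Lemma \ref{lem:win}(ii). It remains to show that $\|\bm H\|_\infty$ has order $\sqrt n$.

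\medskip\noindent\textbf{Upper bound.} Let $\bm Q_k$ have entries $N^{-1}w(x_i)\Pi_k(x_i,x_j)/w(x_j)$, and put $\bm Q=\bm Q_{n_-}$ and $\bm Q_+=\bm Q_{n_+}$. By \eqref{eq:gr} and \eqref{eq:quad}, both $\|\bm Q^T\|_\infty$ and $\|\bm Q_+\|_\infty$ are at most $C\sqrt n$. We claim that
\begin{equation}\label{eq:cmp}
\|\bm{Hv}-\bm Q^T\bm v\|_\infty\le C\sqrt n\,\|\bm v\|_N\qquad\text{for all }\bm v .
\end{equation}
The proof uses the cancellation in $\bm Q-\bm Q^T$, a device that goes back to Kerzman and Stein \cite{kst}. Let $\|\bm v\|_N=1$ and $\bm g=\bm{Hv}$, so that $\|\bm g\|_N\le1$. Then
\[
\bm g-\bm Q^T\bm v=(\bm I-\bm Q_+)\bm g+(\bm Q_+-\bm Q)\bm g+(\bm Q-\bm Q^T)\bm g-\bm Q^T(\bm I-\bm H)\bm v .
\]
We bound the entries of the four terms in turn, noting that $\|\bm L_l\|_N\le2$ for $l\le n_+$ by \eqref{eq:quad}.
\begin{enumerate}
\item By Lemma \ref{lem:win}(i), $\bm g$ is entrywise within $n^{-6}$ of the samples of some $q\in\cV_{n_+}$ with $\|q\|_{\sup}\le Cn$. The matrix $\bm Q_+$ reproduces $\bm q$ up to quadrature error. Hence the first term is $o(1)$.
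\item The $i$-th entry of the second term is the sum of the $28$ numbers $w(x_i)L_l(x_i)N^{-1}\sum_jL_l(x_j)g_j/w(x_j)$ with $n_-<l\le n_+$. Each is $O(\sqrt n)$ by the Cauchy--Schwarz inequality.
\item We have $|w(x)/w(x')-w(x')/w(x)|\le C|x-x'|$. By \eqref{eq:cd}, the $(i,j)$ entry of $\bm Q-\bm Q^T$ has modulus at most $CN^{-1}\sqrt n\,(|L_{n_-}(x_j)|+|L_{n_-+1}(x_j)|)$. Hence the third term is $O(\sqrt n)$.
\item Each row of $N\bm Q^T$ consists of the samples of a function in $\cV_{n_-}$ bounded by $Cn^2$. By Lemma \ref{lem:win}(iii) and the symmetry of $\bm H$, the fourth term is $O(n^{-4})$.
\end{enumerate}
This proves \eqref{eq:cmp}. Since $\|\bm v\|_N\le\|\bm v\|_\infty$, it follows that $\|\bm H\|_\infty\le C\sqrt n$. Applying \eqref{eq:cmp} to $(\bm I-\bm H)\bm v$ and using item 4 again, we also obtain
\begin{equation}\label{eq:trans}
\|\bm H(\bm I-\bm H)\bm v\|_\infty\le C\sqrt n\,\|\bm v\|_N .
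\end{equation}

\noindent\textbf{Lower bound.} We use two functions that are uniformly close, of which $\bm H$ nearly preserves one and nearly annihilates the other:
\[
\psi_1=\frac{wP_{n_-}}{w(1)^2},\qquad\psi_2=\frac{P_{n_++2}}{w}.
\]
Their difference satisfies
\[
w(\psi_1-\psi_2)=\Big(\frac{w^2}{w(1)^2}-1\Big)P_{n_-}+\big(P_{n_-}-P_{n_-+30}\big).
\]
Since $|w(x)^2/w(1)^2-1|\le C(1-x^2)$, the bounds \eqref{eq:st} give $\|\psi_1-\psi_2\|_{\sup}\le C/\sqrt n$.

By Lemma \ref{lem:win}(iii), $\|\bm H\bm\psi_1-\bm\psi_1\|_\infty=o(1)$. By Lemma \ref{lem:win}(ii), \eqref{eq:quad} and orthogonality, $(\bm H\bm\psi_2)_j=\frac12\int q_j\psi_2+o(1)=o(1)$, uniformly in $j$. If $1-x_j\le1/(2n^2)$, Markov's inequality gives $\psi_1(x_j)\ge P_{n_-}(x_j)\ge1/2$. For these $j$, the $j$-th entry of $\bm H(\bm\psi_1-\bm\psi_2)$ is at least $1/3$. Hence
\begin{equation}\label{eq:rows}
\sum_i|H_{ji}|\ge c\sqrt n\qquad\text{for at least }cN/n^2\text{ indices }j .
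\end{equation}
This completes part (a).

\subsection*{C.4 Proof of part (b)}

If $s\le cN/m^2$ with $c$ small, then $sh\le1/3$, and Theorem \ref{thm:loc}(a) shows that $\cT$ is $\frac12$-safe.

For the converse, fix a large constant $R$ and corrupt two out of every three samples near the right endpoint:
\[
\cJ=\{i:1-x_i\le R/n^2\},\qquad\cT=\{i\in\cJ:3\nmid N-i\}.
\]
Then $|\cT|\le RN/n^2$ and $N\notin\cT$. Let $k=\lfloor n_-/2\rfloor$, and define the Jackson polynomial $p$, of degree $2k-2$, by
\[
p(\cos\vartheta)=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^4 .
\]
It satisfies $p(1)=1$ and $0\le p(x)\le\min\{1,4k^{-4}(1-x)^{-2}\}$. Put $q=wp/w(1)\in\cV_{n_-}$ and $\bm\chi=\bm1_{\cT}-\frac23\bm1_{\cJ}$. With $\circ$ denoting the entrywise product, consider the data
\[
\bm y=\bm q\circ\bm1_{\cT}=\tfrac23\bm q-\tfrac23\bm q\circ\bm1_{\cJ^c}+\bm q\circ\bm\chi .
\]
We apply $\bm H$ to the three terms. First, $\|\bm{Hq}-\bm q\|_\infty=o(1)$ by Lemma \ref{lem:win}(iii). Second, since $|H_{ji}|\le h$,
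\[
\|\bm H(\bm q\circ\bm1_{\cJ^c})\|_\infty\le\frac{Cn^2}{N}\cdot\frac1{n^4}\sum_{i\notin\cJ}(1-x_i)^{-2}\le\frac CR,
\]
with $C$ independent of $R$. Third, the partial sums of $\bm\chi$ are bounded, and $q_jq$ has maximum modulus and Lipschitz constant $O(n^4)$. By Lemma \ref{lem:win}(ii) and summation by parts,
\[
\big(\bm H(\bm q\circ\bm\chi)\big)_j=\frac1N\sum_iq_j(x_i)q(x_i)\chi_i+O(n^{-5})=O(n^4/N)+O(n^{-5}).
\]
For $R$ and then $N$ large, we conclude that $\|\bm{Hy}-\frac23\bm q\|_\infty\le1/10$.

We have $q(x_N)=1$, and $0\le q(x_i)\le1+o(1)$ for $i\in\cJ$. The initial residual $\bm r=\bm y-\bm{Hy}$ therefore satisfies $\|\bm r_{\cT}\|_\infty<1/2<|r_N|$. Since $\bm y$ vanishes off $\cT$, identity \eqref{eq:id} gives $|r_N|\le\Lambda\|\bm r_{\cT}\|_\infty$. Hence $\Lambda>1$.

\subsection*{C.5 Proof of parts (c) and (d)}

By part (a), Theorem \ref{thm:loc}(b) and Remark \ref{rem:small}, with high probability $\max_j|\Lambda_j-\Phi_j|=o(1)$. Since $\bm B=\bm H(\bm I-\rho\bm H)^{-1}$,
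\[
(1-\rho)\bm B-\bm H=-\rho\,\bm H(\bm I-\bm H)(\bm I-\rho\bm H)^{-1}.
\]
The last factor has spectral norm at most $2$. By \eqref{eq:trans} and \eqref{eq:rows}, $\|(1-\rho)\bm B-\bm H\|_\infty\le C\rho\sqrt n\le C\rho\|\bm H\|_\infty$. Thus
\begin{equation}\label{eq:phi}
\max_j\Phi_j=(1+O(\rho))\,\rho/\rho_* .
\end{equation}
If $\limsup\rho/\rho_*<\gamma$, then $\rho\to0$, and \eqref{eq:phi} shows that $\cT$ is $\gamma$-safe with high probability.

Suppose instead that $\liminf\rho/\rho_*>1$. It suffices to consider subsequences along which $\rho$ converges. If $\rho\to0$, then by \eqref{eq:phi} there is a deterministic index $j=j(N)$ with $\liminf\Phi_j>1$. It lies outside $\cT$ with probability $1-\rho\to1$. If the limit is positive, note that $(1-\rho)\bm B$ is the hat matrix for the parameter $\lambda/(1-\rho)\in[\lambda,2\lambda]$. By \eqref{eq:rows} for that parameter, at least $cN/m^2$ indices satisfy $\Phi_j\ge c\rho\sqrt m\to\infty$. With high probability, one of them lies outside $\cT$. In both cases $\cT$ is unsafe with high probability, which proves (c).

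In the safe cases, Theorem \ref{thm:loc}(a) and (b) give $\bm A\preceq4\bm H$, with high probability in the random model. Part (d) now follows from Theorem \ref{thm:loc}(c), the bound on $h$ and Theorem \ref{thm:det}(b).\qed

\section*{Appendix D. Proofs of Proposition \ref{prop:dim} and Theorem \ref{thm:half}}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Suppose that $\|\bm g\|_2^2+\bm g^T\Om\bm g\le N$. Then $\|\bm g\|_N\le1$, and $\bm g=\bm{K\alpha}+\alpha_0\bm1$ with $\|\bm\alpha\|_1\le\sqrt N\|\bm\alpha\|_2\le N/\sqrt{\lambda_0}$. In each kernel function, replace $e^{-t}$, where $0\le t\le4M/\sigma^2$, by its Taylor polynomial of degree $k=\lceil2\ell\rceil$. The error is at most $C^k/k!=N^{-2+o(1)}$. So $\bm g$ is entrywise within $1$ of the samples of a polynomial $p$ of degree at most $2k$.

Applying the unweighted form of \eqref{eq:nik} in each variable gives $\|p\|_{\sup}\le Ck^M\|\bm p\|_N\le2Ck^M$. By \eqref{eq:lev}, $h\le C\ell^{2M}/N$. Both claims on safe sets follow from Theorem \ref{thm:loc} and Remark \ref{rem:small}, because
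\[
\Phi_j\le\rho\sqrt{N(\bm B^2)_{jj}}\le\frac{\rho\sqrt{Nh}}{1-\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
(a) The matrix $(1-\rho)\bm I+\Om$ is strictly diagonally dominant, with positive diagonal and non-positive off-diagonal entries. A Neumann series shows that its inverse $\bm B$ has non-negative entries. Since $\bm B\bm1=\bm1/(1-\rho)$, we have $\Phi_j=\rho/(1-\rho)$ for every $j$. Theorem \ref{thm:loc}(b) and Remark \ref{rem:small} give both claims.

(b) Here $K_{ij}=\zeta^{|i-j|}$ with $\zeta=e^{-2/(\sigma(N-1))}$. The matrix $(1-\zeta^2)\bm K^{-1}$ is tridiagonal, with diagonal $(1,1+\zeta^2,\dots,1+\zeta^2,1)$ and adjacent entries $-\zeta$. In particular, $\bm z=\bm K^{-1}\bm1$ has positive entries. By \eqref{eq:pen2}, $\Om\bm1=\bm0$ and the off-diagonal entries of $\Om$ are negative. Moreover, by the Cauchy--Schwarz inequality,
\[
\frac{\bm g^T\Om\bm g}\lambda=\frac\zeta{1-\zeta^2}\sum_{i<N}(g_{i+1}-g_i)^2+\sum_iz_ig_i^2-\frac{(\bm z^T\bm g)^2}{\bm z^T\bm1}\ge cN\sum_{i<N}(g_{i+1}-g_i)^2 .
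\]
Take a block of $k=\lceil\sqrt{\lambda N}\rceil\le N$ consecutive indices that contains $j$. Every $l$ in the block satisfies $g_j^2\le2g_l^2+2k\sum_{i<N}(g_{i+1}-g_i)^2$. Averaging over $l$ gives
\[
g_j^2\le\frac2k\|\bm g\|_2^2+\frac{Ck}{\lambda N}\,\bm g^T\Om\bm g .
\]
By \eqref{eq:lev}, $h\le C/\sqrt{\lambda N}$, so $h\sqrt{N\log N}\to0$. Finally, for $\rho<1/2$, Theorem \ref{thm:loc}(b) and (c) give, with high probability,
\[
\|\hat{\bm f}-\bm f\|_\infty\le C\Big(\frac\lambda N\Big)^{1/4}\|f\|_{\cH}+\frac{C\nu\sqrt{\log N}}{(\lambda N)^{1/4}}\to0 .\qedhere
\]
\end{proof}

\end{document}
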